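\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\rad}{Rad}
\DeclareMathOperator{\aco}{aco}
\DeclareMathOperator{\clip}{clip}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bn}{\bm{n}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\eps}{\varepsilon}
\newcommand{\deep}{\mathrm{deep}}

\title{Minimum-norm Residual Networks Learn Shallow Targets\\ More Slowly than Two-layer Networks}
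\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the minimum-norm solutions of two-layer and residual networks on the same target, a smooth function of one coordinate such as $x_1^2$, with clean labels and uniform inputs in $[-1,1]^d$. For every $d\ge5$, we prove that the generalization error of a sufficiently large residual network is $n^{-5/3}$, up to an arbitrarily small loss in the exponent. The error of the two-layer network is smaller by a power of $n$.
\end{abstract}

\section{Introduction}

Let $\bx_1,\dots,\bx_n$ be independent and uniformly distributed on $\Omega=[-1,1]^d$, and let $y_i=f^*(\bx_i)$. Given a model $f(\cdot;\theta)$ and a norm on its parameters, we are concerned with the problem
\begin{equation}\label{eqn: min-norm}
\text{minimize } \|\theta\| \quad\text{subject to}\quad f(\bx_i;\theta)=y_i,\quad i=1,\dots,n .
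\end{equation}
To avoid questions of attainment, we call a feasible $\hat\theta_n$ a \emph{minimum-norm solution} if its norm is within $1/n$ of the infimum. Our results hold for all such solutions. The generalization error, or risk, is
\[
R(\theta)=\tfrac12\|f(\cdot;\theta)-f^*\|^2,
\]
where the norm is that of $L^2$ for the uniform distribution. We use two of the models of E, Ma and Wu \cite{emw}, with $\sigma(t)=\max(t,0)$.

\paragraph*{Two-layer networks.} The network of width $m$ and its path norm are
\[
f(\bx;\theta)=\frac1m\sum_{j=1}^m a_j\sigma(\bm b_j\cdot\bx+c_j),\qquad
\|\theta\|_{\cP}=\frac1m\sum_{j=1}^m|a_j|(\|\bm b_j\|_1+|c_j|).
\]

\paragraph*{Residual networks.} An $(L,D,m)$ residual network computes $f(\bx;\theta)=\balpha^T\bz_L$, where
\[
\bz_0=V\begin{pmatrix}\bx\\1\end{pmatrix},\qquad
\bz_l=\bz_{l-1}+\frac1LU_l\,\sigma(W_l\bz_{l-1}),\quad l=1,\dots,L.
\]
Here $U_l,W_l^T\in\RR^{D\times m}$, and the fixed matrix $V=(I_{d+1},0)^T$ pads the input with zeros. We call the $D$ coordinates of $\bz_l$ channels. The weighted path norm \cite{emwang} is
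\[
\|\theta\|_{\cC}=|\balpha|^T\Big(I+\frac3L|U_L||W_L|\Big)\cdots\Big(I+\frac3L|U_1||W_1|\Big)V\bm1 ,
\]
with absolute values taken entrywise. The part of it carried by paths through at least two neurons is
\[
\|\theta\|_{\deep}=\|\theta\|_{\cC}-|\balpha|^T\Big(I+\frac3L\sum_{l}|U_l||W_l|\Big)V\bm1 .
\]

For both models, a risk bound of order $n^{-1/2}$ is proved in \cite{emw} under sufficient over-parametrization. Theorem \ref{thm: sst} below improves this to $n^{-1}$ up to logarithms, again for both. A key step in \cite{emw} turns any two-layer network into a residual network and multiplies its norm by exactly $3$. The residual model therefore has every two-layer solution at its disposal, ranked in the same order. This raises a question: \emph{when the target is shallow, is the minimum-norm residual network as accurate as the minimum-norm two-layer network?}

Earlier comparisons have favored depth. Kammonen et al.\ \cite{kammonen} derive smaller error bounds for residual networks than for shallow ones. The work closest to ours is that of Parkinson et al.\ \cite{parkinson}. They prove that under weight decay there is no reverse depth separation: whatever depth two learns from polynomially many samples, so does depth three. Their result does not compare the exponents. Bounds for entire function classes, such as sampling numbers \cite{juv,voigt} or the complexity of deep norm balls \cite{nn}, do not determine the error of \eqref{eqn: min-norm} on a given target. It is known that minimum-norm interpolation can move signal into irrelevant features, in linear regression \cite{muthukumar} and for two-layer networks fitting parities \cite{ahs}. We find a phenomenon of this kind which depth makes stronger, and we determine its exact order for the following targets.

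\begin{definition}\label{def: target}
Let $0<\beta\le1$. The target has \emph{order $\beta$} if $f^*(\bx)=\phi(x_1)$ with $\phi\in C^1[-1,1]$, where
\begin{enumerate}
\item $\phi'$ is absolutely continuous, $\beta$-H\"older, and piecewise monotone with finitely many pieces;
\item $|\phi'(1)-\phi'(1-r)|\ge c\,r^\beta$ for some $c>0$ and all small $r>0$.
\end{enumerate}
\end{definition}

Every $\phi$ that is analytic on $[-1,1]$ with $\phi''(1)\ne0$ gives a target of order $1$. Examples are $x_1^2$, $e^{x_1}$ and $\sin x_1$. The target $(1-x_1)^{1+\beta}$ has order $\beta$. For targets of order $1$, and ignoring logarithms, our results are as follows.
\begin{itemize}
\item The minimum-norm two-layer network has risk at most $n^{-5(d+2)/(3d+2)}$ (Theorem \ref{thm: two}).
\item The minimum-norm residual network has risk at most $n^{-5/3}$ (Theorem \ref{thm: upper}). If $d\ge5$ and $\eta>0$, its risk is at least $n^{-5/3-\eta}$ once $D$ exceeds a constant and $L$ exceeds a polynomial in $n$ (Theorem \ref{thm: lower}). The answer to our question is therefore negative. In dimension five, for instance, the two rates are $n^{-35/17}$ and $n^{-5/3}$.
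\item In the same regime, $\|\hat\theta_n\|_{\deep}$ has order $n^{-1/3}$, up to the same loss in the exponent. The solution is asymptotically shallow, and its vanishing deep part is what slows it down.
\end{itemize}
For order $\beta$, the exponent $5/3$ becomes $1+2\beta/3$. It can thus be arbitrarily close to the Monte Carlo exponent $1$ on a fixed function of one variable, while the two-layer exponent stays above $1+2/d$.

The exponent has a simple explanation. Straightening $\phi$ on $[1-r,1]$ saves about $r$ in norm and leaves residuals of size $r^2$ at about $nr$ data points. A residual network can memorize them, using the irrelevant coordinates, at a cost close to $r^2\sqrt{nr}$. The exchange pays off until $r\approx n^{-1/3}$, and the squared error it creates is $r^5$. The proofs must show that this memorization cost can be reached in fixed dimension, and that depth offers no better way to save norm.

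Our upper bounds use one result from learning theory.

\begin{definition}[Worst-case Rademacher complexity]
For a class $\cG$ of functions on $\Omega$ and independent uniform signs $\xi_i$, let
\[
\rad_n(\cG)=\sup_{\bx_1,\dots,\bx_n\in\Omega}\ \EE_\xi\sup_{g\in\cG}\Big|\frac1n\sum_{i=1}^n\xi_ig(\bx_i)\Big| .
\]
\end{definition}

\begin{theorem}[Theorem 1 of \cite{sst}, for the square loss]\label{thm: sst}
There is an absolute constant $K$ with the following property. If the functions in $\cG$ are bounded by $2$, then with probability at least $1-\delta$, every $g\in\cG$ that vanishes at $\bx_1,\dots,\bx_n$ satisfies
\[
\|g\|^2\le K\Big(\ln^3n\,\rad_n(\cG)^2+\frac{\ln(1/\delta)}n\Big).
\]
\end{theorem}

\paragraph*{Notation.} Throughout, $f^*$ is a fixed target of order $\beta$, the sample size $n$ is large, and
\[
\eps_n=\frac{\ln^4n}{n},\qquad \kappa=\frac{2\beta}{2\beta+3}.
\]
Constants $C$, and those implied by $\lesssim$ and $O(\cdot)$, may depend on $d$, $\phi$ and fixed exponents. They never depend on $n,L,D,m$. We write $\bx=(x_1,\bx')$. For an affine function $\ell=wx_1+\bv\cdot\bx'+c$, let $\|\ell\|_1=|w|+\|\bv\|_1+|c|$ and $\|\ell\|_\perp=\|\bv\|_1$. Freezing $\bx'$ gives an affine function of one variable, and since $\EE|x_j|=1/2$,
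\begin{equation}\label{eqn: freeze}
\EE_{\bx'}\|\ell(\cdot,\bx')\|_1\le\|\ell\|_1-\tfrac12\|\ell\|_\perp .
\end{equation}
We denote by $\aco(\cG)$ the uniformly closed convex hull of $\cG\cup-\cG$. Finally, $\clip(t)=\sigma(t+1)-\sigma(t-1)-1$ is the projection onto $[-1,1]$.

\section{The two-layer neural network model}

In this section the norm in \eqref{eqn: min-norm} is $\|\theta\|_\cP$.

\begin{theorem}\label{thm: two}
Let $m\ge n+1$. With probability at least $1-1/n$, every minimum-norm two-layer network satisfies
\[
R(\hat\theta_n)\lesssim\eps_n^{\,(3+2\beta)(d+2)/(3d+2\beta)} .
\]
\end{theorem}

We need two lemmas, both stated so that they also apply to residual networks. The first says that a network close to the target cannot be much cheaper than the target. It builds on the description of univariate norms by second derivatives \cite{savarese,lmw}.

A function $g$ on $[-1,1]$ whose derivative has bounded variation can be written uniquely as
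\begin{equation}\label{eqn: rep}
g(t)=\ell_g(t)+\frac12\int_{(-1,1)}|t-b|\,g''(db).
\end{equation}
Here $\ell_g$ is the mean of the tangent lines of $g$ at the two endpoints. Let $u_b(t)=t-b$. For any measurable $\omega:[-1,1]\to[-1,1]$, we obtain
\begin{equation}\label{eqn: phi}
\phi=\ell^\omega+\int_{-1}^1\phi''(b)\Big(\frac{1+\omega(b)}2\sigma(u_b)+\frac{1-\omega(b)}2\sigma(-u_b)\Big)db,
\end{equation}
where $\ell^\omega=\ell_\phi-\frac12\int\omega(b)\phi''(b)u_b\,db$. The two models charge differently for affine functions. We therefore let $\nu$ be any norm on affine functions of $t$ such that
\begin{equation}\label{eqn: nu}
c_\nu:=\sup_{\ell\neq0}\frac{\nu(\ell)}{\|\ell\|_1}\le2,\qquad \nu(\ell)\le\|\ell\|_1\ \text{ if $\ell\ge0$ on $[-1,1]$}.
\end{equation}
The cost of the target is
\[
S_\nu=\int_{-1}^1(1+|b|)|\phi''(b)|\,db+\min_\omega\nu(\ell^\omega).
\]
The minimum exists because the $\ell^\omega$ form a compact convex subset of a plane.

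\begin{lemma}\label{lem: cert}
There are linear functionals $\Lambda_\tau$ on $C[-1,1]$, for $0<\tau<1$, with the following properties.
\begin{enumerate}
\item[(a)] For every affine $\ell$, we have $|\Lambda_\tau(\ell)|\le c_\nu\|\ell\|_1$ and $|\Lambda_\tau(\sigma(\ell))|\le\|\ell\|_1$.
\item[(b)] If $f\in C(\Omega)$ and $B\ge0$ satisfy $\EE_{\bx'}\Lambda_\tau(f(\cdot,\bx'))\le B$ for all $\tau$, then
\[
B\ge S_\nu-C\|f-f^*\|^\kappa .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By the minimax theorem, there is a linear form $\lambda$ on affine functions with $|\lambda|\le\nu$ and
\[
\min_\omega\nu(\ell^\omega)=\min_\omega\lambda(\ell^\omega)=\lambda(\ell_\phi)-\frac12\int|\lambda(u_b)||\phi''(b)|\,db .
\]
Put $\psi(b)=\pm\big(1+|b|-\frac12|\lambda(u_b)|\big)$, with the plus sign on the pieces where $\phi'$ is nondecreasing and the minus sign on the others. The bracket is nonnegative by \eqref{eqn: nu}, and $\psi$ has bounded variation. For $g$ as in \eqref{eqn: rep}, define
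\[
\Lambda(g)=\lambda(\ell_g)+\int_{(-1,1)}\psi(b)\,g''(db).
\]
Then $\Lambda(\phi)=S_\nu$ and $|\Lambda(\ell)|\le\nu(\ell)$. Since $\sigma(\pm u_b)=\frac12|u_b|\pm\frac12u_b$, we also have
\[
|\Lambda(\sigma(\pm u_b))|\le|\psi(b)|+\tfrac12|\lambda(u_b)|=\|u_b\|_1\qquad(|b|<1).
\]
If $\ell$ does not change sign on $[-1,1]$, then $\sigma(\ell)$ is $\ell$ or $0$, and \eqref{eqn: nu} applies. Hence $\Lambda$ satisfies (a). Integration by parts gives $|\Lambda(g)|\lesssim\|g\|_{C^1}$ whenever $g'$ is absolutely continuous.

Fix a smooth probability density $\chi$ with compact support in $(-1,1)$, and set
\[
T_\tau g(t)=\int g\big((1-\tau)t+\tau z\big)\chi(z)\,dz,\qquad \Lambda_\tau(g)=\Lambda(T_\tau g).
\]
Substituting $(1-\tau)t+\tau z$ for $t$ does not increase $\|\ell\|_1$, and the representation \eqref{eqn: rep} commutes with averaging over $z$. So $\Lambda_\tau$ satisfies (a).

The H\"older condition gives $\|T_\tau\phi-\phi\|_{C^1}\lesssim\tau^\beta$. Differentiating the kernel and using Cauchy--Schwarz gives $\|T_\tau g\|_{C^1}\lesssim\tau^{-3/2}\|g\|_{L^2}$. With $E=\|f-f^*\|$, it follows that
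\[
B\ge S_\nu-C\tau^\beta-C\tau^{-3/2}E .
\]
If $0<E<1$, take $\tau=E^{2/(2\beta+3)}$. If $E=0$, let $\tau\to0$. If $E\ge1$, then (b) holds with $C=S_\nu$.
\end{proof}

The second lemma says that an interpolant is accurate if it depends only weakly on $\bx'$. Absorbing a finite-dimensional component of the error, as we do in its proof, is a standard device in recovery by $\ell_1$ minimization \cite{rw,juv}.

\begin{lemma}\label{lem: sampling}
Fix a constant $Q$ and a class $\cH$ of functions bounded by $1$ with $\rad_n(\cH)\lesssim\sqrt{\ln n/n}$. With probability at least $1-1/n$, the following holds. Whenever $f=\ell_0+\sum_ja_j\sigma(\ell_j)+h$ interpolates the data, with
\[
\|\ell_0\|_1+\sum_j|a_j|\|\ell_j\|_1\le Q,\qquad
\|\ell_0\|_\perp+\sum_j|a_j|\|\ell_j\|_\perp=A,\qquad h\in B\aco(\cH),
\]
we have
\[
\|f-f^*\|\lesssim\eps_n^{1/2}\Big(B+\eps_n^{1/d}(A+\eps_n)^{1-1/d}\Big).
\]
\end{lemma}

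\begin{proof}
Let $p,q$ be powers of two with $J=pq^{d-1}\le n$. Divide $\Omega$ into $J$ equal boxes, with $p$ divisions along $x_1$ and $q$ along each other axis. Let $\Pi$ be the operator that averages over each box. Let $\cG_{p,q}$ be the $\aco$ of the union of three families:
\begin{enumerate}
\item the $J$ Walsh functions, which are $\pm1$-valued and form an orthonormal basis of the range of $\Pi$;
\item the functions $(I-\Pi)\sigma(wx_1+\bv\cdot\bx'+c)$ with $|w|/p+\|\bv\|_1/q\le1$ and $c\in\RR$;
\item the class $(I-\Pi)\cH$.
\end{enumerate}
All these functions are bounded by $2$. In the second family, $|w|+\|\bv\|_1\le n$, so we may assume $|c|\le n$. The choice $c=n$ gives $(I-\Pi)(wx_1+\bv\cdot\bx')$. This family has a uniform $1/n$-net of size $n^{O(1)}$. By Massart's finite class lemma, the first two families have complexity $O(\sqrt{\ln n/n})$. So does the third: $\Pi h(\bx_i)$ is the mean of $h$ at a random point in the box of $\bx_i$, and Jensen's inequality gives $\rad_n(\Pi\cH)\le\rad_n(\cH)$.

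Apply Theorem \ref{thm: sst} with $\delta=n^{-2}$ to the $O(\ln^2n)$ pairs $(p,q)$. With probability at least $1-1/n$, every member of any $\cG_{p,q}$ that vanishes on the data has squared norm at most $\eps:=C\eps_n$.

Let $e=f-f^*$. By Cauchy--Schwarz, $\Pi e\in\sqrt J\|e\|\,\cG_{p,q}$. By the assumptions on $f$ and by \eqref{eqn: phi}, $(I-\Pi)e\in C(1/p+A/q+B)\,\cG_{p,q}$. As $e$ vanishes on the data,
\[
\|e\|\le\sqrt{\eps J}\,\|e\|+C\sqrt\eps\,\Big(\frac1p+\frac Aq+B\Big).
\]
Put $a=\min(1,A+4\eps)$, and note that $A\lesssim a$ because $A\le Q$. Let $q$ be the largest power of two not exceeding $(a/(4\eps))^{1/d}$, and $p$ the largest not exceeding $q/a$. Then $J\le1/(4\eps)$, so the first term on the right is at most $\|e\|/2$. Moreover $1/p+A/q\lesssim a/q\lesssim\eps^{1/d}a^{1-1/d}$.
\end{proof}

\paragraph*{Proof of Theorem \ref{thm: two}}
Let $\nu(\ell)$ be the least value of $\|\ell_+\|_1+\|\ell_-\|_1$ over decompositions $\ell=\ell_+-\ell_-$ into affine functions that are nonnegative on $[-1,1]$. This norm satisfies \eqref{eqn: nu}, since $t=\frac{1+t}2-\frac{1-t}2$. By \eqref{eqn: phi}, the target is a mixture of neurons with total path norm $S_\nu$. By Carath\'eodory's theorem, $n+1$ neurons reproduce its values on the data at no greater cost. Thus $\|\hat\theta_n\|_\cP\le S_\nu+1/n$.

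Write the solution as $f=\sum_ja_j\sigma(\ell_j)$, and let $A=\sum_j|a_j|\|\ell_j\|_\perp$ and $E=\|f-f^*\|$. Lemma \ref{lem: cert}(a) and \eqref{eqn: freeze} give
\[
\EE_{\bx'}\Lambda_\tau(f(\cdot,\bx'))\le\|\hat\theta_n\|_\cP-A/2 .
\]
Part (b) then gives $A\lesssim E^\kappa+1/n$. Lemma \ref{lem: sampling} with $\cH=\{0\}$ yields
\[
E\lesssim\eps_n^{1/2+1/d}(E^\kappa+\eps_n)^{1-1/d}.
\]
If $E^\kappa\le\eps_n$, then $E^2\lesssim\eps_n^3$, which is enough because the claimed exponent is at most $3$. Otherwise $E^{1-\kappa(1-1/d)}\lesssim\eps_n^{(d+2)/(2d)}$. The theorem follows since $1-\kappa(1-1/d)=\frac{3d+2\beta}{d(3+2\beta)}$. \qed

\section{The residual network model: upper bound}

From now on the norm in \eqref{eqn: min-norm} is $\|\theta\|_\cC$. We take $\nu=\frac13\|\cdot\|_1$ and write $S=3S_\nu$. It is convenient to describe a residual network by the expression it computes.

\begin{definition}[Formulas]
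A formula of height $0$ is an affine function $\ell$, and its cost is $N(\ell)=\|\ell\|_1$. A formula of height at most $k$ is a finite expression
\[
f=\ell_0+\sum_ja_j\sigma(g_j),\qquad\text{with cost}\quad N(f)=\|\ell_0\|_1+3\sum_j|a_j|N(g_j),
\]
where the $g_j$ have height at most $k-1$. We call $\ell_0$ the affine part of $f$. The size of $f$ is the total number of occurrences of $\sigma$ in it.
\end{definition}

The cost is subadditive, sums do not increase the height, and $|f|\le N(f)$ on $\Omega$.

\begin{theorem}\label{thm: upper}
Let $D\ge d+2$, $L\ge3n+3$ and $m\ge1$. With probability at least $1-1/n$, every minimum-norm $(L,D,m)$ residual network satisfies
\[
R(\hat\theta_n)\lesssim\eps_n^{1+2\beta/3},\qquad \|\hat\theta_n\|_\deep\lesssim\eps_n^{\beta/3}.
\]
\end{theorem}

We first check that formulas and residual networks are interchangeable.

\begin{lemma}\label{lem: formula}
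(a) Every residual network is given by a formula
\begin{equation}\label{eqn: unfold}
f=\ell_0+\sum_ja_j\sigma(\ell_j+h_j),
\end{equation}
where the $h_j$ have zero affine part, $N(f)=\|\theta\|_\cC$, and $3\sum_j|a_j|N(h_j)=\|\theta\|_\deep$.

(b) Let $f$ be a formula of height $k\ge1$ and size at most $L/3$. If $D\ge d+1+k$ and $m\ge1$, then $f$ is computed by $(L,D,m)$ residual networks of norm at most $N(f)+\eta$, for every $\eta>0$.
\end{lemma}

\begin{proof}
Let $\bn_0=V\bm1$ and $\bn_l=(I+\frac3L|U_l||W_l|)\bn_{l-1}$. We call the entries of $\bn_l$ the weights of the channels.

(a) Unroll the recursion for $\bz_l$ without merging repeated neurons. The affine parts of different channels involve different coordinates, so they never cancel. By induction, each channel is a formula whose cost equals its weight. Hence $N(f)=|\balpha|^T\bn_L=\|\theta\|_\cC$. The term subtracted in the definition of $\|\theta\|_\deep$ is exactly $\|\ell_0\|_1+3\sum_j|a_j|\|\ell_j\|_1$.

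(b) We use one neuron per layer and leave the $d+1$ input channels untouched. Number the spare channels $1,2,\dots$. Let $h=\sum_ja_j\sigma(\ell_j+h_j)$ have height at most $k$. We claim that, from any state, one can add $h$ to spare channel $k$ while raising its weight by at most $N(h)+\eta$. Doing so takes at most three layers per occurrence of $\sigma$ and changes only the spare channels $1,\dots,k$.

This is clear for $k=1$. For $k>1$, treat the terms in turn, and let $z$ denote spare channel $k-1$. The two layers $z\leftarrow z-\sigma(z)$ and $z\leftarrow z+\sigma(-z)$ set it to zero and leave it with some finite weight $w$. By induction, add $Th_j$ to it, so that its weight is at most $w+TN(h_j)+1$. Now add $a_j\sigma(\ell_j+z/T)$ to channel $k$. The weight of that channel rises by at most
\[
3|a_j|\big(\|\ell_j\|_1+N(h_j)+(w+1)/T\big).
\]
Taking $T$ large proves the claim. Finally, $\balpha$ reads $\ell_0$ from the input channels and the rest of $f$ from spare channel $k$. Unused layers are set to zero.
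\end{proof}

The next lemma shows that on a line, depth never saves norm. For a piecewise affine $g$ on $[-1,1]$, let $|g|_*$ be the infimum of $\|\ell\|_1+\sum_j|a_j|\|\ell_j\|_1$ over all representations $g=\ell+\sum_ja_j\sigma(\ell_j)$ on that interval. What matters is that the constant $5/2$ below is strictly less than the weight $3$ in $\|\cdot\|_\cC$.

\begin{lemma}\label{lem: flat}
On $[-1,1]$, we have $|\sigma(\ell+h)|_*\le\|\ell\|_1+\frac52|h|_*$. Consequently, if $h$ is a formula in one variable with zero affine part, then
\[
|\sigma(\ell+h)|_*\le\|\ell\|_1+\tfrac56N(h).
\]
\end{lemma}

\begin{proof}
Take a representation of $h$ and move its affine part into $\ell$. It then suffices to treat $g=\ell+\sum_ja_j\sigma(w_jt+c_j)$ and show that
\[
|\sigma(g)|_*\le\|\ell\|_1+\tfrac52A+2B,\qquad\text{where } A=\sum_j|a_jw_j|,\quad B=\sum_j|a_jc_j|.
\]
This is trivial if $g\ge0$. Otherwise $\sigma(g)$ vanishes on some open interval. It is then a sum of one neuron per kink, each inactive on that interval. Thus
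\[
|\sigma(g)|_*\le W(\sigma(g)),\qquad\text{where } W(u)=\int_{(-1,1)}(1+|b|)\,|u''|(db).
\]
The functional $W$ is lower semicontinuous under uniform convergence. After adding a small constant to $g$, we may therefore assume that its zeros $t_1<\dots<t_k$ in $(-1,1)$ are finite in number and avoid the kinks of all the neurons. Let $p_i=|g'(t_i)|$. Since $W(g)\le A+B$,
\[
W(\sigma(g))\le A+B+\sum_ip_i+\sum_ip_i|t_i| .
\]
Near $t_i$, the function $g=\pm p_i(t-t_i)$ is the sum of $\ell$ and the active neurons. Comparing coefficients gives
\[
p_i(1+|t_i|)\le\|\ell\|_1+A+B,\qquad p_i|t_i|\le\|\ell\|_1+B .
\]
The first inequality settles the case $k\le1$.

If $k\ge2$, the slopes at consecutive zeros have opposite signs. The total variation of $g'$ is at most $A$, so $\sum_{i<k}(p_i+p_{i+1})\le A$. By symmetry assume $p_1\ge p_k$. Then $\sum_ip_i\le A$ and $\sum_{i\ge2}p_i\le A/2$. It follows that $\sum_ip_i|t_i|\le\|\ell\|_1+B+A/2$, which gives the required bound.

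For the last statement, it suffices to show $|h|_*\le N(h)/3$. Write $h=\sum_ja_j\sigma(\ell_j+h_j)$ and use induction on the height:
\[
|h|_*\le\sum_j|a_j|\big(\|\ell_j\|_1+\tfrac56N(h_j)\big)\le N(h)/3. \qedhere
\]
\end{proof}

Applying this on every line parallel to the $x_1$-axis gives the inequality behind both our upper and our lower bound.

\begin{lemma}\label{lem: key}
Write any residual network as in \eqref{eqn: unfold}, and let $A=\|\ell_0\|_\perp+\sum_j|a_j|\|\ell_j\|_\perp$. Then
\[
\|\theta\|_\cC\ \ge\ S+\tfrac12A+\tfrac16\|\theta\|_\deep-C\|f-f^*\|^\kappa .
\]
\end{lemma}

\begin{proof}
Here $c_\nu=1/3$, so Lemma \ref{lem: cert}(a) gives $|\Lambda_\tau(\ell)|\le\frac13\|\ell\|_1$ and $|\Lambda_\tau(g)|\le|g|_*$. Freezing $\bx'$ does not increase the cost of $h_j$. By Lemma \ref{lem: flat} and \eqref{eqn: freeze},
\begin{align*}
3\,\EE_{\bx'}\Lambda_\tau(f(\cdot,\bx'))
&\le\|\ell_0\|_1-\tfrac12\|\ell_0\|_\perp+3\sum_j|a_j|\Big(\|\ell_j\|_1-\tfrac12\|\ell_j\|_\perp+\tfrac56N(h_j)\Big)\\
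&\le\|\theta\|_\cC-\tfrac12A-\tfrac16\|\theta\|_\deep .
\end{align*}
The right side is nonnegative, and Lemma \ref{lem: cert}(b) completes the proof.
\end{proof}

\paragraph*{Proof of Theorem \ref{thm: upper}}
By \eqref{eqn: phi} and Carath\'eodory's theorem, some formula of height one, size at most $n+1$ and cost at most $S$ interpolates the data. Lemma \ref{lem: formula}(b) gives $\|\hat\theta_n\|_\cC\le S+1/n$. Write the solution as in \eqref{eqn: unfold} and let $E=\|f-f^*\|$. By Lemma \ref{lem: key},
\begin{equation}\label{eqn: slack}
A+\|\hat\theta_n\|_\deep\lesssim E^\kappa+1/n .
\end{equation}

We apply Lemma \ref{lem: sampling} to the class
\[
\cH=\{\sigma(\ell+h)-\sigma(\ell):\ \ell\text{ any affine function},\ N(h)\le1\},
\]
whose members are bounded by $1$. To bound its complexity, first let $r_k$ be the complexity of the formulas of height at most $k$ and cost at most $1$. As in \cite{emwang}, the contraction inequality gives $r_k\le r_0+\frac23r_{k-1}$, so $r_k\le3r_0\lesssim n^{-1/2}$ for all $k$. Next, since $|h|\le1$, the difference $\sigma(\ell+h)-\sigma(\ell)$ is unchanged when $\ell$ is replaced by
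\[
\clip(\ell)=\frac12\int_{-1}^1\operatorname{sign}(\ell-t)\,dt .
\]
These functions are averages of half-space classifiers, so their complexity is $O(\sqrt{\ln n/n})$. One more contraction gives $\rad_n(\cH)\lesssim\sqrt{\ln n/n}$.

By homogeneity, $f-\ell_0-\sum_ja_j\sigma(\ell_j)$ lies in $\|\hat\theta_n\|_\deep\aco(\cH)$. Lemma \ref{lem: sampling} now gives
\begin{equation}\label{eqn: err}
E\lesssim\eps_n^{1/2}\Big(\|\hat\theta_n\|_\deep+\eps_n^{1/d}(A+\eps_n)^{1-1/d}\Big).
\end{equation}
Together with \eqref{eqn: slack}, this implies $E\lesssim\eps_n^{1/2}(E^\kappa+\eps_n)$. As $1/(1-\kappa)=1+2\beta/3<3$, we obtain $E^2\lesssim\eps_n^{1+2\beta/3}$. Substituting into \eqref{eqn: slack} yields
\begin{equation}\label{eqn: A}
A+\|\hat\theta_n\|_\deep\lesssim\eps_n^{\beta/3},
\end{equation}
which completes the proof. \qed

\section{The residual network model: lower bound}

\begin{theorem}\label{thm: lower}
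Let $d\ge2$ and $\eta>0$. There is a constant $K=K(d,\eta)$ such that the following holds for $D\ge K$, $L\ge n^K$ and $m\ge1$, with probability tending to one. Every residual network whose norm exceeds the infimum in \eqref{eqn: min-norm} by at most $1/n$ satisfies
\[
R(\theta)\ge n^{-(3+2\beta)\max\{\frac13,\frac2{d+1}\}-\eta}.
\]
For $d\ge5$, every minimum-norm solution satisfies
\[
R(\hat\theta_n)\ge n^{-1-2\beta/3-\eta},\qquad\|\hat\theta_n\|_\deep\ge n^{-\beta/3-\eta}.
\]
\end{theorem}

\begin{remark}
For $d\ge5$, both exponents match those of Theorem \ref{thm: upper}. For all $d\ge4$ we have $\max\{\frac13,\frac2{d+1}\}<\frac{d+2}{3d+2\beta}$, so the risk exceeds the two-layer bound by a power of $n$. The first statement does not require $\theta$ to interpolate. It therefore covers every minimizer of the empirical risk plus a positive multiple of $\|\theta\|_\cC$, and no choice of the regularization parameter closes the gap.
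\end{remark}

The proof requires cheap memorization. We begin with well-separated sets. The construction combines three classical devices: a two-level table in the manner of Lupanov \cite{lupanov}, Littlewood's mixed-norm inequality \cite{littlewood}, and Kolmogorov's shifted grids \cite{kolmogorov}. Distances in this section are measured in $\ell_\infty$.

\begin{lemma}\label{lem: separate}
Fix $k\ge1$ and $s>\max(2,k/2)$. Let $0<\delta\le1$, and let $A,B\subset[-1,1]^k$ be at distance at least $\delta$. There is a formula $g$ with values in $[-1,1]$ such that
\[
g=1\text{ on }A,\qquad g=-1\text{ on }B,\qquad N(g)\lesssim\delta^{-s}.
\]
Its height is $O(1)$ and its size is bounded by a polynomial in $1/\delta$. These bounds depend only on $k$ and $s$.
\end{lemma}

\begin{proof}
The statement holds with exponent $s_0=k+1$ and height $3$. Indeed, take a $\delta/(2k)$-net $Z\subset A$ of size $O(\delta^{-k})$, and let
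\[
g(\bx)=\clip\Big(-1+4\sum_{\bz\in Z}\sigma\big(1-\|\bx-\bz\|_1/\delta\big)\Big).
\]
We show that if it holds with an exponent $s\ge2$, then it holds with $F(s)=2+k/2-k/s$ and three more units of height. This suffices: $F$ is increasing and $s-F(s)=(s-2)(s-k/2)/s$, so the iterates of $s_0$ decrease to $\max(2,k/2)$.

Let $M=\delta^{-2/s}$, let $T$ be the power of two with $1/\delta<MT\le2/\delta$, and let $q=4k+1$. For $j=0,\dots,q-1$, place on each axis a coarse grid and a fine grid,
\[
\frac j{qM}+\frac1M\ZZ\ \subset\ \frac j{qM}+\frac1{MT}\ZZ .
\]
Call a point \emph{good} for $j$ if each coordinate is at distance at least $1/(2qM)$ from the coarse grid and at least $1/(2qMT)$ from the fine grid. A given coordinate violates each condition for at most one $j$. For the fine grid, this uses that $T$ and $q$ are coprime. Every point is thus good for at least $2k+1$ of the $4k+1$ shifts. If $g_j$ takes the required values at the points of $A\cup B$ that are good for $j$, then $g=\clip(\sum_j\clip(g_j))$ takes them on all of $A\cup B$.

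Fix $j$. Index the fine cells by pairs $(Q,i)$, where $Q$ is a coarse cell meeting the cube and $i\in\{1,\dots,T\}^k$ is the position within $Q$. No fine cell meets both $A$ and $B$, so we need only realize an array of signs $y(Q,i)$. Consider the product arrays
\[
\pi(Q,i)=c(Q)\,w_1(i_1)\cdots w_k(i_k),
\]
with all factors in $\{\pm1\}$. Given any real array $\alpha$, choose $w_1,\dots,w_k$ at random and then $c$ optimally. Applying Khintchine's inequality $k$ times, together with Minkowski's inequality, gives
\[
\max_\pi\langle\alpha,\pi\rangle\ge\sum_Q\EE\Big|\sum_i\alpha(Q,i)\prod_{l}w_l(i_l)\Big|
\ge3^{-k/2}\sum_Q\|\alpha(Q,\cdot)\|_2\ge(3T)^{-k/2}\langle\alpha,y\rangle .
\]
By duality, $y$ is $(3T)^{k/2}$ times a convex combination of product arrays. By Carath\'eodory's theorem, $O(\delta^{-k})$ of them are enough.

It remains to compute one product array at the good points. Good points in different coarse cells are at distance at least $1/(qM)$. By the induction hypothesis, the factor $c(Q)$ costs $O(M^s)=O(\delta^{-2})$. The factor $w_l(i_l)$ agrees with a piecewise affine function of $x_l$ having $O(1/\delta)$ kinks and slopes $O(1/\delta)$, so it too costs $O(\delta^{-2})$. The product of $k+1$ signs is a fixed piecewise affine function of their sum. Altogether,
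\[
N(g_j)\lesssim T^{k/2}\delta^{-2}\lesssim\delta^{-F(s)}.
\]
The product and the two clippings add three to the height, and the size remains polynomial.
\end{proof}

Random points are not well separated. Their typical spacing is $n^{-1/k}$, but some pairs are as close as $n^{-2/k}$. The next lemma shows that close pairs are too rare to affect the exponent.

\begin{lemma}\label{lem: memorize}
Fix $k\ge1$ and $\gamma>\max(1/2,2/k)$. Let $\bz_1,\dots,\bz_n$ be independent and uniform on $[-1,1]^k$. With probability tending to one, every vector in $[0,1]^n$ is the vector of values at these points of a formula with cost at most $n^\gamma$, height $O(1)$ and size $n^{O(1)}$.
\end{lemma}

\begin{proof}
Fix $s$ with $\max(2,k/2)<s<k\gamma$, and let $\delta_0=n^{-1/k}$. For $\delta\in\{\delta_0/2,\delta_0/4,\dots\}$, a pair of sample points has \emph{scale} $\delta$ if its distance lies in $[\delta,2\delta)$. Put $\rho_\delta=\min(1,\delta_0^2/\delta)$. For large $n$, we have $\rho_\delta\ge2\delta_0\ge4\delta$. With probability tending to one:
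\begin{enumerate}
\item[(i)] all distances are at least $\delta_0^2/\ln n$, so only $O(\ln n)$ scales occur;
\item[(ii)] every cube of side $\rho\ge\delta_0$ contains $O(n\rho^k\ln n)$ points;
\item[(iii)] every cube of side $\rho_\delta$ meets $O(\ln^2n)$ pairs of scale $\delta$.
\end{enumerate}
Property (i) is a union bound over pairs, and (ii) is Chernoff's bound on a grid of side $\delta_0$. For (iii), it suffices to consider the cubes of a grid. Fix one, and reveal the points in order. Mark the first $Cn\rho_\delta^k\ln n$ points that fall within distance $2\delta$ of the cube. Call a point a hit if it falls within $2\delta$ of an earlier marked point. Given the past, a hit has probability $O(n\rho_\delta^k\delta^k\ln n)=O(\ln n/n)$. Except with probability $n^{-3}$, there are then $O(\ln n)$ hits. Under (ii), the later point of each pair counted in (iii) is a hit, and each point belongs to $O(\ln n)$ such pairs. A union bound over the $O(n\ln n)$ cubes and scales proves (iii).

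A vector in $[0,1]^n$ is a convex combination of at most $n+1$ indicator vectors. By (ii) and greedy coloring, the sample splits into $O(\ln n)$ sets that are $2\delta_0$-separated. It therefore suffices to compute, on the sample, the indicator of a $2\delta_0$-separated subset $A$ at cost $\delta_0^{-s}(\ln n)^{O(1)}$.

Lemma \ref{lem: separate} gives a $[0,1]$-valued formula $u_0$ of cost $O(\delta_0^{-s})$ that equals $1$ on $A$ and $0$ at distance at least $\delta_0$ from $A$. We must still deal with the pairs $(\bz,\bz')$ of sample points with $\bz\in A$ and $0<\|\bz-\bz'\|_\infty<\delta_0$.

Let such a pair have scale $\delta$, and choose a coordinate $j$ with $|z_j-z'_j|\ge\delta$. Put $\rho=\rho_\delta$ and $H=\max(8\delta,\rho^{s/2})\le1$. The kinks of the two sawtooth functions
\[
t\mapsto\operatorname{dist}(t,2H\ZZ),\qquad t\mapsto\operatorname{dist}(t,2H\ZZ+H/2)
\]
are at least $4\delta$ apart. So one of them, say $\zeta$, has no kink between $z_j$ and $z_j'$, and $|\zeta(z_j)-\zeta(z_j')|\ge\delta$. By (iii) and greedy coloring, we can divide the pairs into $O(\ln^3n)$ groups with two properties. Within a group, $\delta$, $j$ and $\zeta$ are the same. Also, the first points of distinct pairs are at least $2\rho$ apart, so the pairs themselves are at least $\rho$ apart.

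Fix a group $G$. By Lemma \ref{lem: separate} and a convex combination of indicators, there is a formula $v$ of cost $O(H\rho^{-s})$ that takes the value $\zeta(z_j)$ at both points of each pair $(\bz,\bz')\in G$. The formula $|\zeta(x_j)-v(\bx)|/\delta$ vanishes at the first points and is at least $1$ at the second points. Its cost is at most a constant times
\[
\frac{H^{-1}+H\rho^{-s}}\delta\lesssim\frac{\rho^{-s/2}}\delta+\rho^{-s}\lesssim\delta_0^{-s}\ln n .
\]
In the last step, $\rho^{-s/2}/\delta=\delta_0^{-s}\delta^{s/2-1}$ if $\rho<1$, and (i) applies if $\rho=1$.

The second points of $G$ are at distance at least $\delta_0$ from those points of $A$ that are not first points of $G$. Let $\chi_G$ be a $[0,1]$-valued formula of cost $O(\delta_0^{-s})$ equal to $1$ on the former set and $0$ on the latter. Then
\[
u_G=\min\big(\chi_G,\ |\zeta(x_j)-v|/\delta\big)
\]
is nonnegative, vanishes on $A$, and equals $1$ at the second points of $G$. Hence $\sigma(u_0-\sum_Gu_G)$ is the required indicator. Its height exceeds that in Lemma \ref{lem: separate} by at most three, and its size is polynomial in $n$.
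\end{proof}

\paragraph*{Proof of Theorem \ref{thm: lower}}
We may assume $\eta<1/d$. Fix $\gamma>\gamma_0:=\max\{\frac12,\frac2{d-1}\}$. For a small constant $c_0$, put
\[
r=c_0\,n^{-\gamma/(1+\gamma)},\qquad\Delta=\int_{1-r}^1|\phi''(b)|\,db\gtrsim r^\beta .
\]
Replacing $\phi$ by $-\phi$ if necessary, assume $\phi''\ge0$ near $1$. We construct an interpolant of cost at most $S-\Delta$.

Start from \eqref{eqn: phi} with the optimal $\omega$, which has cost $S$. For $b>1-r$, replace $\sigma(u_b)$ by $0$ and $\sigma(-u_b)$ by the affine function $-u_b$. The cost of each such term drops from $3(1+|b|)$ to at most $1+|b|$. The resulting function is
\[
\phi_r=\phi-\int_{1-r}^1\phi''(b)\,\sigma(u_b)\,db .
\]
By Carath\'eodory's theorem, $\phi_r(x_1)$ agrees on the data with a formula of height one, size at most $n+1$ and cost at most $S-2\Delta$. The residual $\phi-\phi_r$ takes values in $[0,r\Delta]$ and vanishes on $[-1,1-r]$.

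With probability tending to one, the slab $\{x_1>1-49r\}$ contains between $nr$ and $49nr$ data points, and $nr\to\infty$. Given all the first coordinates, the vectors $\bx_i'$ of these points are independent and uniform. Lemma \ref{lem: memorize} with $k=d-1$ gives a formula $u(\bx')$ that equals the residual at each of them. For small $c_0$,
\[
N(u)\le r\Delta\,(49nr)^\gamma=49^\gamma c_0^{1+\gamma}\Delta\le\Delta/18 .
\]
To switch $u$ off outside the slab, let $\ell(\bx)=\frac\Delta{48}(x_1-1+49r)$ and
\[
g=\sigma\big(\min(\ell,u)\big)=\sigma\big(\ell-\sigma(\ell-u)\big).
\]
Outside the slab, $\ell\le0$, so $g=0$. At data points with $1-49r<x_1\le1-r$, we have $u=0$, so again $g=0$. At the remaining data points, $0\le u\le r\Delta\le\ell$, so $g=u$. Thus $g$ equals the residual at every data point, and
\[
N(g)\le12\|\ell\|_1+9N(u)\le\Delta .
\]
The sum of our two formulas interpolates the data. It has cost at most $S-\Delta$, bounded height and polynomial size. By Lemma \ref{lem: formula}(b), the infimum in \eqref{eqn: min-norm} is at most $S-\Delta$ when $K$ is large.

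Now let $\|\theta\|_\cC\le S-\Delta+1/n$, and let $E=\|f(\cdot;\theta)-f^*\|$. Lemma \ref{lem: key} gives $E^\kappa\gtrsim\Delta-1/n\gtrsim r^\beta$. Hence
\begin{equation}\label{eqn: lower}
R(\theta)\gtrsim r^{3+2\beta}\gtrsim n^{-(3+2\beta)\gamma/(1+\gamma)} .
\end{equation}
Since $\gamma_0/(1+\gamma_0)=\max\{\frac13,\frac2{d+1}\}$, choosing $\gamma$ close to $\gamma_0$ proves the bounds on the risk.

Finally, let $d\ge5$ and consider a minimum-norm solution. We have shown that $E\ge n^{-1/2-\beta/3-\eta/2}$. By \eqref{eqn: err} and \eqref{eqn: A},
\[
E\lesssim\eps_n^{1/2}\|\hat\theta_n\|_\deep+\eps_n^{1/2+\beta/3+(1-\beta/3)/d}.
\]
The last term is $o(E)$ because $\eta<1/d$. Therefore $\|\hat\theta_n\|_\deep\gtrsim E\,\eps_n^{-1/2}$, and this gives $\|\hat\theta_n\|_\deep\ge n^{-\beta/3-\eta}$ for large $n$. \qed

\begin{remark}
Few channels are needed to produce a gap. Let $k=d-1\ge4$. Two iterations in Lemma \ref{lem: separate} give height $9$ and exponent
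\[
s=\frac k2+\frac{4(k+2)}{k^2+3k+4}<\frac k2+\frac k{k+1}.
\]
We may then take $\gamma<\frac12+\frac1d$, for which \eqref{eqn: lower} is polynomially larger than the bound of Theorem \ref{thm: two}. The interpolant has height $14$, so $D\ge d+15$ suffices for every $d\ge5$.
\end{remark}

\section{Concluding Remarks}

We have determined the learning-curve exponent of minimum-norm residual networks for a class of fixed univariate targets in dimension $d\ge5$, and shown that two-layer networks do strictly better for $d\ge4$. The loss does not come from a cheaper deep representation of the target, since Lemma \ref{lem: key} shows that none exists. It comes from the low price of memorization, which lets a residual network store part of the signal as isolated values. A sufficiently deep model can therefore be less accurate even when the labels are clean.

Several questions remain open. Theorem \ref{thm: two} is only an upper bound, so the true gap may be wider. For $d\le4$ we have not determined the exponent of the residual network. Our proof also uses that the target depends on one coordinate and is curved at the boundary of the domain. It would be interesting to find the exponents for targets that are affine near the boundary, and for functions of several coordinates, where Lemma \ref{lem: flat} no longer identifies the cheapest representation.

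\end{document}
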